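# What votes and vote predictions reveal in the multiple-choice crowd wisdom problem

Claude

*Autonomous unpublished manuscript*

**The surprisingly popular algorithm of Prelec, Seung and McCoy [1] answers a binary question from two reports per respondent: a vote, and a prediction of how others vote. Their guarantee for more answers requires exactly one type of private evidence per answer, and requires that the voters for each answer give it more probability than anyone else does. Later general methods avoid these conditions by also eliciting posterior probabilities [2–4]. Here we determine what the two original reports reveal when there are arbitrarily many types of evidence. We use the ideal Bayesian model of ref. 1, and assume that no evidence rules out an answer and that every answer receives some votes. In almost every such problem, the reports of an infinite crowd determine the exact probability that each respondent gives to the correct answer. With three answers, they almost always identify that answer, with no further assumption. With four or more, they almost always identify it if some respondent gives it probability at least one half. This threshold cannot be lowered, and there is an open set of problems in which no answer can be excluded. Such failures become exponentially rare among uniformly sampled problems as the number of types of evidence grows.**

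Consider asking a crowd for the capital of Australia. Suppose that respondents hold one of three kinds of evidence, or signals, and vote for the city they find most likely. The numbers are adapted from an example in ref. 1.

| Signal | Prior probability of signal | Posterior on Canberra | on Sydney | on Melbourne |
|---|---|---|---|---|
| 1 | 0.2 | **0.40** | 0.30 | 0.30 |
| 2 | 0.5 | 0.45 | **0.50** | 0.05 |
| 3 | 0.3 | 0.45 | 0.05 | **0.50** |

Canberra is correct. The three cities then receive 18.2%, 51.1% and 30.7% of the votes, against average predictions of 20.0%, 50.1% and 29.9%. Canberra is the least popular answer, and the only one that is less popular than predicted. The prediction-normalized vote, which is the multiple-choice rule of ref. 1, also ranks it last.

Failures of these rules with three answers are known. Chen, Mueller-Frank and Pai [2] give one, and recover the correct answer, under a rank condition, from posteriors and predictions of the average posterior. Libgober [3] recovers the model from posteriors and predictions of the distribution of belief types; see also Prelec and McCoy [4] and the sketch in Section 1.4 of the supplement to ref. 1. Posteriors alone do not suffice [1,5]. Other extensions fit a statistical model with one signal per answer [6], apply spectral methods to predictions [7], or aggregate rankings [8]. To our knowledge, none of this work decides whether votes and vote predictions determine the answer to a general multiple-choice question.

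In the example they do. From these reports alone we compute an interval of angles for each respondent. To the nearest degree, Sydney voters get $[-66,-2]$, Canberra voters get $[-10,28]$, and Melbourne voters get $[18,72]$. We select the answer whose interval meets the gap between the other two. Under the assumptions above, this rule is correct for almost every three-answer problem, with any number of signals (Theorem 3).

The main step holds for any number of answers. Before the truth is known, the joint distribution of two respondents' votes is symmetric. The observed crowd is a biased sample, because each signal is over-represented in proportion to the probability it gives to the truth. That probability is a linear function of the respondent's prediction. We prove that almost always only one linear function, up to scale, restores the symmetry (Theorem 2). This extends the principle behind Theorem 3 of ref. 1, of following the respondents least surprised by the truth, to crowds in which people vote alike for different reasons. It also gives the probabilities themselves, where ref. 1 gives their ratios. The analyst can therefore check whether anyone reaches one half, in which case that person's vote is correct.

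With four or more answers, no algorithm can do without some further condition, and one half cannot be replaced by a smaller number (Theorem 1). If the model is drawn uniformly and has many signals, however, a linear programming test finds the correct answer with high probability (Theorem 4).

These results concern ideal respondents, and we report no experiments. The rules of Theorems 2 and 3 tolerate sampling error (Section 1.5), but we do not treat errors in the predictions. The qualifier "almost every" cannot be removed (Proposition 1).

## 1 Theory

We first describe a family of changes to the model that leave votes and predictions intact, and use it to prove the negative result. We then show that these are almost always the only such changes. The last three sections treat three answers, many signals, and finite samples.

### 1.1 Model

There are $m\ge2$ possible worlds, identified with answers, and $n\ge m$ signals. A *model* is an $n\times m$ matrix $P$ of positive numbers summing to one, where $P_{si}$ is the joint probability of signal $s$ and world $i$. Respondents know $P$, and their signals are independent and identically distributed given the world. The analyst does not know $P$. A *problem* is a model together with an actual world $i^*$.

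Vectors are rows, and $e_k$ is the $k$th unit vector. Write
$$p_s=\sum_iP_{si},\qquad \rho_i=\sum_sP_{si},\qquad D=\operatorname{diag}(\rho).$$
A respondent with signal $s$ has posterior $x_s(i)=P_{si}/p_s$ and votes for the most likely answer, $V(s)$. A model is *admissible* if each signal has a unique most likely answer and every answer receives votes. Admissible models form an open subset of a simplex. "Almost every" refers to Lebesgue measure on this set, for each fixed $m$, $n$ and $i^*$.

Let $E$ be the $n\times m$ matrix with rows $e_{V(s)}$. The distribution of votes in world $i$ is the row $Q_i$ of
$$Q=D^{-1}P^{\mathsf T}E .$$
A respondent's vote prediction is $y_s=x_sQ$. In the actual world, the signal frequencies, vote frequencies and posteriors on the truth are
$$\mu_s=P_{si^*}/\rho_{i^*},\qquad q=Q_{i^*},\qquad t_s=x_s(i^*).$$
The *data* are the distribution of the report $(V(s),y_s)$ when $s$ is drawn from $\mu$. This is what an infinite crowd reveals.

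An admissible model is *regular* if $Q$ is invertible. For each voting map $V$ onto the answers, $\det(E^{\mathsf T}P)$ is a nonzero polynomial in $P$. Thus almost every admissible model is regular. For $m=2$ all are regular, since each diagonal entry of $E^{\mathsf T}P$ exceeds the other entry in its row.

It is useful to represent a model by
$$\Psi=PD^{-1/2}.$$
The column sums of $\Psi$ are $\sqrt{\rho_i}$, so $P=\Psi\operatorname{diag}(\mathbf 1\Psi)$. This is a smooth change of coordinates on positive matrices, and the entries of $P$ sum to $|\mathbf 1\Psi|^2$. The matrix $\Psi\Psi^{\mathsf T}$ is the joint distribution of the signals of two respondents. As usual in latent variable models, such a second moment fixes its factor only up to an orthogonal matrix (see, for example, ref. 9).

Suppose that $O$ is orthogonal, its $j$th column is $e_i^{\mathsf T}$, and $\Psi O$ is positive. Then $\Psi O$ represents a model $P'$, since $|\mathbf 1\Psi O|=1$. We call the problem $(P',j)$ a *rotation* of $(P,i)$.

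**Lemma 1.** *Two problems are rotations of each other if and only if they have the same matrix $\Psi\Psi^{\mathsf T}$ and the same column of $\Psi$ at their actual worlds. They then have the same $p_s$, $\mu_s$ and $t_s$. If they also have the same voting map, they generate the same data.*

*Proof.* A rotation preserves $\Psi\Psi^{\mathsf T}$ and the actual column. Conversely, delete the common column from both matrices. The remaining matrices satisfy $AA^{\mathsf T}=A'A'^{\mathsf T}$, so $A'=AO'$ for some orthogonal $O'$. Extending $O'$ to the deleted column gives $O$.

The numbers $p_s$ are the row sums of $\Psi\Psi^{\mathsf T}$. The actual column of $\Psi$ determines that of $P$, and hence $\mu_s$ and $t_s$. Finally, $p_sy_s$ is row $s$ of $\Psi\Psi^{\mathsf T}E$. ∎

Theorem 1 of ref. 1 shows that posteriors cannot exclude any answer. With four or more answers, the same can happen with votes and predictions.

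**Theorem 1.** *Let $n\ge m\ge4$.*

*(a) There is a nonempty open set of admissible problems whose data exclude no answer: for every $k$, an admissible problem with correct answer $k$ generates the same data.*

*(b) For every $\varepsilon>0$, there is a nonempty open set of admissible problems each of which generates the same data as an admissible problem with a different correct answer, with $\max_st_s>1/2-\varepsilon$ in both.*

*Proof.* If $\Psi$ and $\Psi O$ are admissible and have the same voting map, the same holds for all nearby $\Psi$, with $O$ fixed. By Lemma 1, it therefore suffices to construct one example of each kind using rotations. We may take $n=m$, since splitting a signal into equal parts preserves rotations and posteriors.

(a) Index signals and answers modulo $m$, and put $\phi_i=(2i-1)\pi/(m-1)$ for $1\le i\le m-1$. For each $k$, define a problem with actual world $k$ by $p_s=1/m$ and
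$$x_{k+j}(k)=t,\qquad x_{k+j}(k+i)=\frac{1-t}{m-1}\left(1+\frac12\cos\Big(\frac{2\pi j}{m}-\phi_i\Big)\right),$$
where $0\le j\le m-1$ and $1\le i\le m-1$. The $\phi_i$ are at least three equally spaced angles, so for all $u,v$,
$$\sum_i\cos(u-\phi_i)=0,\qquad \sum_i\cos(u-\phi_i)\cos(v-\phi_i)=\frac{m-1}{2}\cos(u-v).$$
Each posterior thus sums to one. The prior is $t$ on world $k$ and $(1-t)/(m-1)$ on each other world, and
$$(\Psi\Psi^{\mathsf T})_{ss'}=\frac1{m^2}\left(1+\frac{1-t}{8}\cos\frac{2\pi(s-s')}{m}\right).$$
Every entry of the actual column of $\Psi$ is $\sqrt t/m$. Neither expression depends on $k$, so these $m$ problems are rotations of one another.

It remains to make their votes agree. For $1\le j\le m-1$,
$$\Big|\frac{2\pi j}{m}-\phi_j\Big|=\frac{\pi|m-2j|}{m(m-1)}\le b:=\frac{\pi(m-2)}{m(m-1)}<\frac{\pi}{m-1}.$$
So $\phi_j$ is the unique angle among the $\phi_i$ nearest to $2\pi j/m$. For $j=0$, the nearest are at distance $\pi/(m-1)$. Choose $t\in(0,1)$ with
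$$1+\frac12\cos\frac{\pi}{m-1}<\frac{(m-1)t}{1-t}<1+\frac12\cos b .$$
Then $V(s)=s$ in all $m$ problems.

(b) Take $p_s=1/m$ and $\max(1/3,\,1/2-\varepsilon)<t<1/2$. Choose a positive posterior $x_1$ with $x_1(1)=x_1(2)=t$ and $x_1(3)>x_1(4)$. Obtain $x_2$ from it by exchanging coordinates 3 and 4. For $s\ge3$, let $x_s$ put $1/2$ on answer $s$ and divide the rest equally. Then $\rho_3=\rho_4$. Signals 1 and 2 are tied between answers 1 and 2, and we break the ties by rotating.

Let $K$ be the skew-symmetric matrix with $K_{23}=K_{34}=K_{42}=1$ and zeros outside rows and columns 2, 3 and 4. Put
$$\Psi_\theta=\Psi\exp\big(\theta D^{-1/2}KD^{-1/2}\big).$$
This fixes the first column. It also fixes the prior, because $\mathbf 1K=0$. At $\theta=0$ we have $dP/d\theta=PD^{-1}K$, and so
$$\frac{d}{d\theta}x_s(2)=\frac{x_s(4)-x_s(3)}{\rho_3}.$$
For small $\theta>0$, the model $\Psi_\theta$ has $V(s)=s$. In $\Psi_{-\theta}$, signals 1 and 2 exchange their votes. Exchanging the first two columns of $\Psi_{-\theta}$ restores $V(s)=s$. The resulting model, with actual world 2, is a rotation of $\Psi_\theta$ with actual world 1. Both have $t_1=t$. ∎

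### 1.2 The case $n\ge m\ge2$

Write $u\wedge v=u^{\mathsf T}v-v^{\mathsf T}u$. We identify a linear function on $\mathbb R^m$ with its vector of coefficients. Say that a linear function $\ell$ *balances* the data if $\ell(y_s)>0$ for all $s$ and
$$\sum_s\frac{\mu_s}{\ell(y_s)}\;e_{V(s)}\wedge y_s=0. \tag{1}$$
In words, give each respondent weight $1/\ell(y_s)$. The total weighted prediction that voters for $j$ make for answer $k$ must then equal the total that voters for $k$ make for answer $j$. This condition involves only the data.

**Lemma 2.** *In a regular problem, the function $\ell^*(y)=(yQ^{-1})(i^*)$ balances the data. It satisfies $\ell^*(y_s)=t_s$ and $\ell^*(q)=1$.*

*Proof.* The last two statements follow from $y_s=x_sQ$ and $q=e_{i^*}Q$. Bayes' rule gives $\mu_s/t_s=p_s/\rho_{i^*}$. Equation (1) therefore says that the matrix
$$J:=\sum_sp_s\,e_{V(s)}^{\mathsf T}y_s=E^{\mathsf T}PQ=Q^{\mathsf T}DQ$$
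is symmetric, which it is. ∎

For $n=m$, this symmetry is the one used in the Lemma of ref. 1. The linear relation between predictions and posteriors is the basis of refs 2 and 3, where both are observed. In our setting the posteriors are hidden, and for $n>m$ the unknown weights vary among people who cast the same vote. The difficulty is to show that the nonlinear system (1) has no other solution.

**Theorem 2.** *Let $n\ge m\ge2$. Almost every admissible problem is regular and has no balancing functions other than the positive multiples of $\ell^*$. The same holds for every admissible problem with $m=2$, and every regular problem with $n=m$. In all these problems:*

*(a) The data determine $t_s=\ell(y_s)/\ell(q)$, where $\ell$ is any balancing function. They also determine $p_s\propto\mu_s/t_s$, and $J$.*

*(b) If $\max_st_s\ge1/2$, the correct answer is the vote of any respondent with the largest $t_s$.*

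*(c) The admissible problems with the same data are exactly the admissible rotations with the same voting map, up to relabelling signals and merging those with equal posteriors.*

*Proof.* Take a regular problem, and put $z_s=p_sy_s$. The matrix $z=PQ$ with these rows is positive and has rank $m$. Write $\ell=\ell^*$, let $\ell'$ be any balancing function, and put $r_s=\ell(z_s)/\ell'(z_s)>0$. The balance equations for $\ell$ and $\ell'$ become
$$F(z):=\sum_se_{V(s)}\wedge z_s=0,\qquad G(z,\ell,\ell'):=\sum_sr_s\,e_{V(s)}\wedge z_s=0. \tag{2}$$
As $z$ has rank $m$, the two functions are proportional exactly when $r_s$ is constant.

*Step 1: the cases $n=m$ and $m=2$.* Call answer $k$ *split* if $r_s$ is not constant on $V^{-1}(k)$. By entry $(j,k)$ of (2), a positively weighted average of $r_s$ over $V^{-1}(j)$ equals a positively weighted average over $V^{-1}(k)$. Hence all unsplit answers share one value of $r_s$. If $\ell$ and $\ell'$ are not proportional, some answer must be split.

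For $n=m$ no answer is split, so this case is settled. For $m=2$, the ratio $r_s$ is a fractional linear function of $x_s(1)$, with no pole on the interval spanned by the posteriors. If it is not constant, it is strictly monotone. Its values on one group of voters then all exceed its values on the other, so the two averages cannot agree.

*Step 2: a rank bound.* Let $m\ge3$, and fix $V$. Let $Z$ be the linear space of $n\times m$ matrices with $F(z)=0$, and let $\mathbb S$ be the unit sphere in $\mathbb R^m$. Let $\Omega\subset Z\times\mathbb S\times\mathbb S$ be the open set of triples $(z,\ell,\ell')$ such that:

- $z$ is positive and has rank $m$;
- $\ell$ and $\ell'$ are linearly independent, and both are positive on every $z_s$;
- every coefficient $\ell_k$ is nonzero.

We claim that at each zero of $G$ in $\Omega$, the derivative $dG$ with respect to $z\in Z$ has rank at least $m$.

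The map $G$ takes values in the skew-symmetric matrices. Give these the inner product $A\bullet B=\frac12\sum_{j,k}A_{jk}B_{jk}$, so that $B\bullet(u\wedge v)=uBv^{\mathsf T}$. Let $W$ be the orthogonal complement of $dG(Z)$. The rank in question is $\binom m2-\dim W$.

Take $B\in W$. The linear functional $\zeta\mapsto B\bullet dG(\zeta)$ on all $n\times m$ matrices vanishes on $\ker F$. It therefore equals $-A\bullet F(\zeta)$ for some skew-symmetric $A$. The gradient of $r_s$ with respect to $z_s$ is $(\ell-r_s\ell')/\ell'(z_s)$. Comparing coefficients of $\zeta_s$ gives, for $k=V(s)$,
$$A_k+r_sB_k+g_s(\ell-r_s\ell')=0,\qquad g_s:=\frac{B_k\cdot z_s}{\ell'(z_s)}, \tag{3}$$
where $A_k$ and $B_k$ denote rows.

Suppose $k$ is split. Applying (3) with two different values of $r_s$ shows that $A_k$ and $B_k$ lie in the span of $\ell$ and $\ell'$. Write $A_k=\alpha\ell+\alpha'\ell'$ and $B_k=\beta\ell+\beta'\ell'$. Then $g_s=\beta r_s+\beta'$, and (3) becomes
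$$\alpha+\beta'+2\beta r_s=0,\qquad \alpha'-\beta r_s^2=0 .$$
As $r_s$ takes two values, $\beta=\alpha'=0$ and $\beta'=-\alpha$. Skew-symmetry gives $0=A_{kk}=\alpha\ell_k$, so $\alpha=0$. Thus $A_k=B_k=0$ for every split answer $k$.

If at least two answers are split, then $\dim W\le\binom{m-2}2$. The rank is at least $2m-3\ge m$.

Otherwise, by Step 1, exactly one answer is split, say answer 1, and $r_s$ has a single value $c$ on the voters for all other answers. By (3), each row of $A+cB$ is a multiple of the nonzero vector $\ell-c\ell'$. A skew-symmetric matrix of rank at most one is zero. So $A+cB=0$, and (3) gives $B_{V(s)}\cdot z_s=0$ whenever $V(s)\ne1$. The matrix $e_2\wedge e_3$ violates this, because $z_s(3)>0$ when $V(s)=2$. Hence $W$ is a proper subspace of the skew-symmetric matrices with zero first row. The rank is at least $\binom m2-\binom{m-1}2+1=m$, which proves the claim.

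*Step 3: counting dimensions.* By the implicit function theorem, the zeros of $G$ in $\Omega$ are covered by countably many smooth manifolds of dimension
$$\dim Z+2(m-1)-m=\dim(Z\times\mathbb S)-1 .$$
Their projection to the coordinates $(z,\ell)$ has measure zero. So does the set of pairs with some $\ell_k=0$. Call the union of these two sets $\mathcal N$. Uniqueness can fail for a regular problem with voting map $V$ only if
$$\Phi(P):=\big(z,\ \ell^*/|\ell^*|\big)\in\mathcal N .$$

*Step 4: returning to models.* Keep $V$ and $i^*$ fixed, and drop the normalization of $P$, since scaling $P$ does not change the data. We show that $\Phi$ is a submersion into $Z\times\mathbb S$. Put $C=E^{\mathsf T}\Psi=Q^{\mathsf T}D^{1/2}$. Then $z=\Psi C^{\mathsf T}$, and $\ell^*$ is a positive multiple of column $i^*$ of $C^{-\mathsf T}$.

Given $\zeta\in Z$, the matrix $E^{\mathsf T}\zeta$ is symmetric. Set
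$$\dot C=\tfrac12E^{\mathsf T}\zeta\,C^{-\mathsf T},\qquad \dot\Psi=(\zeta-\Psi\dot C^{\mathsf T})\,C^{-\mathsf T}.$$
Then $E^{\mathsf T}\dot\Psi=\dot C$, so the variation $\dot\Psi$ changes $z$ at the rate $\dot\Psi C^{\mathsf T}+\Psi\dot C^{\mathsf T}=\zeta$.

Next take $\dot\Psi=\Psi S$ with $S$ skew-symmetric. This leaves $z$ fixed and changes $C^{-\mathsf T}$ at the rate $C^{-\mathsf T}S$. Column $i^*$ can thus be moved by any combination of the other columns. These motions give every tangent direction to $\mathbb S$.

So $\Phi$ is a submersion, and $\Phi^{-1}(\mathcal N)$ has measure zero. The matrices for which uniqueness fails form a cone, so its section by the simplex has measure zero in the simplex. There are finitely many voting maps, and uniqueness follows for almost every problem.

*Step 5: the consequences.* Part (a) follows from Lemma 2. A respondent with $t_s\ge1/2$ finds no answer more likely than the correct one, and there are no ties for first place. This gives (b).

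For (c), consider another admissible problem with the same data. Its predictions span $\mathbb R^m$, so it is regular. In both problems, therefore, equal predictions mean equal posteriors, and after merging we can identify the two sets of signals. By Lemma 2 and uniqueness, the problems share $t_s$, $p_s$, $z$ and $J$. They then share
$$\Psi\Psi^{\mathsf T}=zJ^{-1}z^{\mathsf T},\qquad \Psi_{si^*}=\mu_s\Big(\sum_{s'}p_{s'}t_{s'}\Big)^{1/2}.$$
Lemma 1 gives both directions of (c). ∎

The rule in (b) is also correct whenever the respondents with the largest $t_s$ vote correctly, as they do under the hypothesis of Theorem 3 of ref. 1. For $m=2$, the condition in (b) holds in every admissible problem. For $m\ge4$, Theorem 1(b) shows that its threshold is the best possible for any algorithm.

### 1.3 The three worlds, many signals case $m=3$, $n\ge3$

With three answers, a rotation acts only on the plane of the two counterfactual worlds. This leaves too little freedom to change the correct answer.

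Suppose $t_s$, $p_s$ and $J$ have been computed by Theorem 2. Measure lengths and angles in $\mathbb R^3$ using the inner product $\langle u,v\rangle=uJ^{-1}v^{\mathsf T}$. This is the standard whitening by a second moment [9]. Let $u^\perp$ be the component of $u$ orthogonal to $q$, and let $\bar y=\sum_sp_sy_s$.

Orient the plane orthogonal to $q$ in either way. Let $\gamma_s\in(-\pi,\pi]$ be the signed angle from $\bar y^\perp$ to $y_s^\perp$, and put
$$h_s=\|y_s^\perp\|\,\|\bar y^\perp\|,\qquad w_s=\arcsin\min\Big\{1,\frac{(3t_s-1)^+}{h_s}\Big\},\qquad I_s=[\gamma_s-w_s,\ \gamma_s+w_s],$$
where $a^+=\max(a,0)$. Among three intervals, call one the *middle* if it contains a point lying strictly between the other two intervals.

**Theorem 3.** *In a regular problem with $m=3$, choose any one voter for each answer. Exactly one of their three intervals is the middle, and it belongs to the voter for the correct answer. Consequently, votes and vote predictions identify the correct answer in every regular problem with $m=n=3$, and in almost every admissible problem with $m=3$ and any $n\ge3$.*

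*Proof.* Label the actual world 1. From $J=Q^{\mathsf T}DQ$ we get $QJ^{-1}Q^{\mathsf T}=D^{-1}$, so the vectors $f_i=\sqrt{\rho_i}\,Q_i$ are orthonormal. Also $q=Q_1$ and $\bar y=\rho Q$. Hence
$$y_s^\perp=\frac{x_s(2)}{\sqrt{\rho_2}}f_2+\frac{x_s(3)}{\sqrt{\rho_3}}f_3,\qquad \bar y^\perp=\sqrt{\rho_2}\,f_2+\sqrt{\rho_3}\,f_3 .$$
These vectors are nonzero. Let $\alpha_s,\beta\in(0,\pi/2)$ be their angles from $f_2$ towards $f_3$. Reversing the orientation reflects all the intervals and preserves the middle, so we may take $\gamma_s=\alpha_s-\beta$.

Multiplying coordinates gives $x_s(2)=h_s\cos\alpha_s\cos\beta$ and $x_s(3)=h_s\sin\alpha_s\sin\beta$. With $\theta=\pi/2-2\beta$, it follows that
$$x_s(3)-x_s(2)=h_s\sin(\gamma_s-\theta),\qquad |\gamma_s-\theta|<\pi/2 .$$
The angle $\theta$ is unknown to the analyst, but it is the same for all respondents. Since $x_s(2)+x_s(3)=1-t_s$, each vote locates $I_s$ relative to $\theta$:

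- If $V(s)=1$, then $|x_s(3)-x_s(2)|<3t_s-1$, so $\theta$ is in the interior of $I_s$.
- If $V(s)=2$, then $x_s(2)-x_s(3)>(3t_s-1)^+$, so $I_s$ lies strictly to the left of $\theta$.
- If $V(s)=3$, then $x_s(3)-x_s(2)>(3t_s-1)^+$, so $I_s$ lies strictly to the right of $\theta$.

The interval for answer 1 is therefore a middle. Any point strictly between the intervals for answers 1 and 3 exceeds $\theta$, so the interval for answer 2 is not a middle. Answer 3 is excluded in the same way. The final statement follows from Theorem 2(a). ∎

The exceptional set in Theorems 2 and 3 can contain regular problems in which the answer is not identified.

**Proposition 1.** *There are two regular problems with $m=3$ and $n=4$ that generate the same data and have different correct answers.*

*Proof.* Let $v=(1,1,\frac12,\frac32)$ and $\kappa=(\frac18,\frac14,\frac98,\frac{11}8)$. For small $\eta>0$, put
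$$\mu_3=\frac{11(9/4-\eta^2)}{36-\eta^2},\qquad \mu_4=\frac{9(1/4-\eta^2)}{36-\eta^2},\qquad \mu_1=\mu_2=\frac{1-\mu_3-\mu_4}2 .$$
For each of $L=2\pm\eta$, take actual world 1 and the model whose rows, up to a common normalization, are
$$\mu_s\Big(1,\ \frac{v_s}{L-v_s},\ \frac{L\kappa_s}{L-v_s}\Big).$$
Its posteriors are $x_s=(1-v_s/L,\ v_s/L,\ \kappa_s)/(1+\kappa_s)$.

We first compute predictions as if the voting map were $V=(1,2,3,3)$. For both values of $L$, substitution gives
$$\sum_s\mu_s\frac{1-v_s}{L-v_s}=\frac{\mu_3}{2L-1}-\frac{\mu_4}{2L-3}=\frac1{L+4}.$$
Therefore
$$(L-1)\sum_s\frac{\mu_s}{L-v_s}=1-\frac1{L+4},\qquad (L-1)\sum_s\frac{\mu_sv_s}{L-v_s}=\frac4{L+4}.$$
Since $\kappa_s=1+v_s/4$ for $s=3,4$, we also have
$$(L-1)\sum_s\frac{\mu_s\kappa_s}{L-v_s}=1+\sum_{k=1}^2\mu_k\Big(\kappa_k-\frac54\Big)=:H .$$
For $k=1,2$, it follows that $Q_{1k}=\mu_k$, $Q_{2k}=\mu_k(1+L/4)$ and $Q_{3k}=\mu_k\kappa_k/H$. Thus
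$$y_s(k)=\mu_k\,\frac{1+v_s/4+\kappa_s\kappa_k/H}{1+\kappa_s}.$$
The predictions are the same in the two models, and so are the actual signal frequencies $\mu_s$.

We now make $V$ the true voting map. In each model, replace columns 2 and 3 of $\Psi$ by
$$\Psi_{\cdot2}\cos\theta+\Psi_{\cdot3}\sin\theta,\qquad -\Psi_{\cdot2}\sin\theta+\Psi_{\cdot3}\cos\theta .$$
This preserves $\mu$ and $\Psi\Psi^{\mathsf T}$, and hence the predictions computed with $V$. For small $\eta$ and $\theta$, signals 3 and 4 favour answer 3, while signals 1 and 2 rank it last. For $k=1,2$,
$$(1+\kappa_k)\big(x_k(2)-x_k(1)\big)=-\frac{L-2}2+\theta b_k+O(\eta^2+\theta^2),$$
where $b_k=\frac12\sqrt{\rho_3/\rho_2}+\kappa_k\sqrt{\rho_2/\rho_3}$, evaluated at $\eta=\theta=0$. Note that $0<b_1<b_2$.

Choose $\theta=(L-2)/(b_1+b_2)$. For $L=2+\eta$, the votes are then $(1,2,3,3)$. For $L=2-\eta$, they are $(2,1,3,3)$. Exchanging the first two columns of the second model gives it voting map $V$ and actual world 2. The two problems now have the same data.

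Finally, at $\eta=\theta=0$ the first two rows of $E^{\mathsf T}P$ span the plane $u(1)=u(2)$. The sum of all three rows is $\rho$, which lies outside this plane because $\rho_2/\rho_1=2/3$. So both models are regular for small $\eta$. ∎

### 1.4 The many worlds, many signals case $n\gg m$

When signals are varied enough, the correct answer can be found without solving (1). Let $Y_i$ be the convex hull of the predictions made by voters for $i$. Say that answer $i$ *passes* if, for some $j\ne i$,
$$q=(1+\lambda)u-\lambda v\quad\text{with } u\in Y_i,\ v\in Y_j,\ \lambda\ge0. \tag{4}$$
That is, the actual vote is reached by starting from an average prediction of the voters for $j$ and continuing through an average prediction of the voters for $i$.

For each pair $i,j$, this is a linear feasibility problem. It asks whether $q$ is a nonnegative combination of the vectors $y_s$ with $V(s)=i$ and $-y_s$ with $V(s)=j$. The form (4) then follows because $q$ and every $y_s$ have coordinates summing to one.

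**Theorem 4.** *In a regular problem, no incorrect answer passes. There is also an absolute constant $C$ with the following property. Let $0<\delta<1$, draw $P$ uniformly from the simplex of $n\times m$ models, and suppose that*
$$n\ge Cm^2\big(m\log m+\log(1/\delta)\big).$$
*With probability at least $1-\delta$, the model is regular and the correct answer passes, whichever world is actual.*

*Proof.* Multiplying (4) by $Q^{-1}$ gives $e_{i^*}=(1+\lambda)u'-\lambda v'$. Here $u'$ and $v'$ are averages of posteriors of voters for $i$ and $j$, so $u'(i)>u'(j)$ and $v'(i)<v'(j)$. Hence $e_{i^*}(i)>e_{i^*}(j)$, which forces $i=i^*$.

For the second statement we use the $\varepsilon$-net theorem for half-spaces [10]. It gives an absolute constant $C_0$ such that the following holds for every distribution on $\mathbb R^m$ and all $\varepsilon,\delta'\in(0,1/2]$. With probability at least $1-\delta'$, a sample of at least
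$$C_0\,\varepsilon^{-1}\big(m\log(1/\varepsilon)+\log(1/\delta')\big)$$
independent points meets every half-space $\{u:w\cdot u<0\}$ of probability at least $\varepsilon$.

A uniform model is obtained by normalizing a matrix of independent standard exponential variables. Let $\xi_s$ be its rows, and fix $i\ne j$. Put $u_s=\xi_s$ if $V(s)=i$, $u_s=-\xi_s$ if $V(s)=j$, and $u_s=0$ otherwise. We claim that
$$\Pr(w\cdot u_s<0)\ge\frac1{m(m+1)}\quad\text{whenever } w(i)<0. \tag{5}$$

Condition on all coordinates of $\xi_s$ other than the $i$th. With probability $1/(m-1)$, their maximum $M$ is in position $j$. The vote is then $i$ if $\xi_s(i)>M$, and $j$ if $\xi_s(i)<M$. Now $w\cdot\xi_s$ is strictly decreasing in $\xi_s(i)$. It is therefore negative throughout the first range, or positive throughout the second. So the conditional probability of $w\cdot u_s<0$ is at least $\min(U,1-U)\ge U(1-U)$, where $U=e^{-M}$.

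The variable $U$ is the minimum of $m-1$ independent uniform variables, and is independent of the position of the maximum. Thus
$$\mathbb E\,U(1-U)=\frac1m-\frac2{m(m+1)}=\frac{m-1}{m(m+1)},$$
which proves (5).

For each $i$, choose one $j\ne i$ and apply the net theorem with $\varepsilon=1/(m(m+1))$ and $\delta'=\delta/(2m)$. With probability at least $1-\delta/2$, for every $i$, no $w$ with $w(i)<0$ has $w\cdot u_s\ge0$ for all $s$. By Farkas' lemma, $e_i$ is then a nonnegative combination of the $u_s$.

The probability that some answer receives no votes is at most $me^{-n/m}\le\delta/2$. Outside this event, the model is almost surely regular. Each $\xi_s$ is a positive multiple of $x_s$, so multiplying the combination by $Q$ gives (4) with $q=Q_i$. ∎

### 1.5 Finite samples

Suppose that $N$ respondents report exact votes and predictions. Let $\hat\mu_s$ be the frequencies of their distinct reports, and let $\hat q$ be their vote frequencies. For a unit vector $\ell$ that is positive on the observed predictions, let $\hat p(\ell)$ be the probability vector proportional to $\hat\mu_s/\ell(y_s)$. Choose $\hat\ell$ to minimize
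$$\Big\|\sum_s\hat p_s(\ell)\,e_{V(s)}\wedge y_s\Big\|$$
to within $1/N$, in the Frobenius norm. Estimate $t_s$ by $\hat\ell(y_s)/\hat\ell(\hat q)$, $p$ by $\hat p=\hat p(\hat\ell)$, and $J$ by the symmetric part of $\sum_s\hat p_se_{V(s)}^{\mathsf T}y_s$.

**Proposition 2.** *For almost every admissible problem with $m=3$, the rule of Theorem 3 applied to these estimates errs with probability at most $Ae^{-cN}$. The constants $A,c>0$ depend on the problem. The same holds for the rule of Theorem 2(b), for any $m$ and almost every admissible problem with $\max_st_s\ge1/2$.*

*Proof.* We may assume that the conclusions of Theorem 2 hold. We may also assume that any $m$ rows of $P$, and hence the predictions of any $m$ signals, are linearly independent. Consider a sequence of samples with $N\to\infty$ and $\hat\mu\to\mu$. The objective tends to zero at $\ell^*/|\ell^*|$, so it also tends to zero at $\hat\ell$. Any limit point $(\ell',p')$ of $(\hat\ell,\hat p)$ therefore satisfies, for some $\lambda\ge0$,
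$$\sum_sp'_s\,e_{V(s)}\wedge y_s=0,\qquad p'_s\,\ell'(y_s)=\lambda\mu_s .$$

Summing row $k$ of the first equation gives
$$\sum_{V(s)=k}p'_s=\sum_sp'_sy_s(k)>0.$$
So $p'$ has at least $m$ positive entries. If $\lambda=0$, the unit vector $\ell'$ would vanish on $m$ independent predictions, which is impossible. Hence $\lambda>0$ and $\ell'$ balances the data. By Theorem 2, $\ell'=\ell^*/|\ell^*|$ and $p'=p$.

All the estimates are thus arbitrarily accurate once $N$ is large and $\hat\mu$ is close enough to $\mu$. Both rules depend on strict inequalities between continuous functions of the estimated quantities. For Theorem 3, these are the three comparisons with $\theta$. For Theorem 2(b), every incorrect voter has $t_s<1/2\le\max_{s'}t_{s'}$. So there is $\tau>0$ such that the rule is correct for large $N$ whenever $\max_s|\hat\mu_s-\mu_s|<\tau$. By Hoeffding's inequality, this condition fails with probability at most $2ne^{-2N\tau^2}$. ∎
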